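# Comparing Clusterings – no dimension reduction for the variation of information

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variation of information (VI) between two clusterings does not depend directly on the size of the data set. We ask whether the distances among $m$ clusterings of a large data set can therefore be reproduced on a small one, allowing new points, new weights, new clusterings, an arbitrary change of scale and a multiplicative error $\alpha$. For the Mirkin metric, $m^2$ weighted points suffice with no error. We prove that the VI behaves very differently. For every fixed $\alpha\ge2$ and all large $m$, some sets of $m$ clusterings require $\exp(m^{c/(\alpha\ln\alpha)^2})$ points, and as many clusters, where $c>0$ is an absolute constant. The exponent of $m$ can be brought arbitrarily close to 1 by taking $\alpha$ close to 1. For $\alpha=1+1/m$ the requirement can be doubly exponential in $m$. Thus the known lower bounds on dimension reduction in $\ell_1$ have counterparts for the VI that are one exponential higher.

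*Key words:* Alphabet size; Clustering; Comparing partitions; Dimension reduction; Information theory; Metric embeddings

## 1 Introduction

An experiment that produces $m$ clusterings of a data set is often summarized by the table of their distances. Meilă [14] proposed the variation of information for this purpose. One of her main arguments was *$n$-invariance*: the VI depends only on proportions, so values obtained on data sets of different sizes can be compared and averaged. She also noted that the space of clusterings becomes wider and finer as the number $n$ of points grows.

This leaves open how much a large data set adds to the geometry. Can every table of VI distances be found, at least roughly, on a data set of moderate size? For Euclidean distances the corresponding question is answered by the Johnson–Lindenstrauss lemma [7].

The question is of interest only if the scale is free, since $VI\le\ln n$. A free scale allows large savings. The $m$ clusterings of $\{0,1\}^m$ by the first $1,2,\dots,m$ coordinates use $2^m$ points, yet their distances can be reproduced exactly, up to scale, on $2m$ points.

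We show that such savings are impossible in general, even if every distance may be wrong by a large constant factor. In the worst case, and for $m$ large enough in terms of the fixed parameters, the requirements are as follows.

| error factor allowed | points and clusters needed, at least |
|---|---|
| any fixed $\alpha\ge2$ | $\exp(m^{c/(\alpha\ln\alpha)^2})$ |
| $1+\varepsilon$, with $\varepsilon$ small in terms of $\gamma>0$ | $\exp(m^{1-\gamma})$ |
| $1+1/m$ | $\exp(\exp(m/200))$ |

The same bounds hold if one may average the tables of any number of data sets: at least one of them must be this large.

Section 2 fixes the notation and reviews earlier work. In section 3 we write the VI as the mean of a *local distance*, measured at one data point. Rescaling can shrink the VI by confining all differences to a small part of the data, but this does not shrink the local distances. Section 4 shows that certain configurations force local distances to grow by a constant factor from one scale to the next. Section 5 describes cases in which small data sets do suffice, and section 6 nests the configurations to obtain the impossibility results. The proofs follow the concluding remarks of section 7.

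## 2 Related work

A *data set* is a finite set $D$ with positive weights $P(x)$ summing to 1. Equal weights give the setting of [14]. We write $\mathcal A(x)$ for the cluster of the clustering $\mathcal A$ that contains $x$, and $\mathcal A\times\mathcal B$ for the common refinement of two clusterings. Entropies use natural logarithms, and
$$VI(\mathcal A,\mathcal B)=H(\mathcal A|\mathcal B)+H(\mathcal B|\mathcal A).$$
We use three facts from [14]: the VI is a metric, $\mathcal A\times\mathcal B$ is collinear with and between $\mathcal A$ and $\mathcal B$, and the VI is convexly additive over disjoint unions of data sets.

An *$\alpha$-copy* of a set of clusterings assigns to each member $\mathcal A$ a clustering $\hat{\mathcal A}$ of one new data set so that, for some $\rho>0$ and all pairs,
$$\rho\,VI(\mathcal A,\mathcal B)\le VI(\hat{\mathcal A},\hat{\mathcal B})\le\alpha\rho\,VI(\mathcal A,\mathcal B).$$

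A set of clusterings has *branching at most $K$* if each cluster of one member meets at most $K$ clusters of any other member. This holds if $|D|\le K$, or if every member has at most $K$ clusters. It is also preserved by disjoint unions of data sets. Hence a lower bound on the branching applies to the number of points, to the number of clusters and, by convex additivity, to averages over many data sets.

### *2.1 Dimension reduction in normed spaces*

Brinkman and Charikar [3] showed that some $m$-point subsets of $\ell_1$ need dimension $m^{\Omega(1/\alpha^2)}$ at distortion $\alpha$. Lee and Naor [9] gave a short proof by uniform convexity. Andoni, Charikar, Neiman and Nguyen [1] obtained nearly linear bounds for $\alpha$ close to 1, and Regev [16] derived both results from entropy inequalities. Naor, Pisier and Schechtman [15] treated the nuclear norm.

We borrow the recursive diamond and the level-by-level accounting from [3,9]. Diamonds with many midpoints, together with the observation that most levels must be nearly straight, were used by Lee and Raghavendra [10]. The use of expanders against $\ell_1$ is from Linial, London and Rabinovich [12]. Subsets of $\ell_1$ cannot give our bounds, since they all have small copies (Property 7).

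### *2.2 Alphabet sizes in information theory*

Clusterings are jointly distributed random variables, and clusters are the letters of their alphabets. *Exact* constraints on joint entropies are known to force large alphabets. Lehman and Lehman [11] constructed coding problems that need doubly exponential alphabets, although a little slack removes the need. Kühne and Yashfe [8] proved that entropic representability of matroids is undecidable. Our constraints involve only pairs of variables, and need hold only up to a factor $\alpha$.

Matúš [13] showed that exact representations of connected matroids are uniformly distributed. Property 6 is an approximate, local statement in that spirit. Hutter [6] and Hou [5] study which metrics embed isometrically, up to scale, in the algorithmic information distance, with no restriction on size. We know of no earlier superpolynomial bound on the size of copies with constant error.

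## 3 The local distance

The information that $\mathcal A$ gives about a point $x$ is $i(\mathcal A)=-\ln P(\mathcal A(x))$. This is a function on $D$, and we omit its argument. Put
$$i(\mathcal A|\mathcal B)=i(\mathcal A\times\mathcal B)-i(\mathcal B)\ge0,\qquad \ell(\mathcal A,\mathcal B)=i(\mathcal A|\mathcal B)+i(\mathcal B|\mathcal A).$$
We call $\ell$ the *local distance*. The symbol $E$ denotes the mean over $x$ and over any random choice of clusterings. For two fixed clusterings, $E\,\ell=VI$.

Consider a *triple* $(\mathcal S,\mathcal W,\mathcal T)$, viewed as a path from $\mathcal S$ to $\mathcal T$. Its *length* and its *local excess* are
$$\sigma=VI(\mathcal S,\mathcal W)+VI(\mathcal W,\mathcal T),\qquad y=\tfrac12\big[\ell(\mathcal S,\mathcal W)+\ell(\mathcal W,\mathcal T)-\ell(\mathcal S,\mathcal T)\big].$$
Expanding the definitions gives
$$y=i(\mathcal S\times\mathcal W)+i(\mathcal W\times\mathcal T)-i(\mathcal W)-i(\mathcal S\times\mathcal T).\tag{1}$$
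The *defect* of the triple is
$$\delta=E\,y=H(\mathcal W|\mathcal S\times\mathcal T)+I(\mathcal S;\mathcal T|\mathcal W).\tag{2}$$
It vanishes exactly when the path is straight. Finally, the *depth* of the triple is the function
$$\mu=\min\{\ell(\mathcal W,\mathcal S),\ \ell(\mathcal W,\mathcal T),\ \ell(\mathcal W,\mathcal S\times\mathcal T)\}.$$

The depth separates two ways of being halfway from $\mathcal S$ to $\mathcal T$. In the first, $\mathcal W$ agrees with $\mathcal S$ on one part of the data and with $\mathcal T$ on the rest. Then $\mu=0$, and local distances are the same for the half as for the whole. In the second, $\mathcal W$ is halfway at every point. Then $\mu$ is large, and local distances are halved. We will show that the second way can be forced, and that small data sets cannot sustain it for many steps.

## 4 Properties of the local distance

### *4.1 Basic estimates*

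The excess $y$ can be negative, so $\ell$ is not a metric at a fixed point. The first property limits the violations. It is a variant of the competitive optimality of the Shannon code [4]. We write $t_+=\max(t,0)$.

**Property 1 Local triangle inequality.** *For every triple, every $\tau\ge2$ and every function $w$ on $D$ with $0\le w\le b$,*
$$E[w|y|]\le b\delta+\sqrt{2\delta\,E w^2},\tag{3}$$
$$E(y-1)_+\le\delta,\qquad E(-y-\tau)_+\le e^{-\tau}\delta.\tag{4}$$

**Property 2 Stability.** *For any three clusterings,* $E|\ell(\mathcal U,\mathcal A)-\ell(\mathcal U,\mathcal B)|\le3\,VI(\mathcal A,\mathcal B)$.

**Property 3 Small and large values.** *For $0<t<\ln2$ and $\ell=\ell(\mathcal A,\mathcal B)$,*
$$E[\ell\,\mathbf 1(\ell<t)]\le VI(\mathcal A,\mathcal B)/\ln(1/t).\tag{5}$$
*If each cluster of $\mathcal B$ meets at most $K$ clusters of $\mathcal A$, and $F\ge0$ is constant on the clusters of $\mathcal B$, then for every $\lambda>0$*
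$$E[F\,\mathbf 1(i(\mathcal A|\mathcal B)>\lambda)]\le Ke^{-\lambda}EF.\tag{6}$$

### *4.2 A potential*

Fix $0<\beta\le1$ and $\lambda>0$, and define
$$\chi(t)=\int_0^t\ln\Big(1+\frac{\min(v,4\lambda+2)}{\beta^2}\Big)dv,\qquad Q(\mathcal A,\mathcal B)=E\,\chi(\ell(\mathcal A,\mathcal B)),$$
$$\Gamma=\ln\Big(1+\frac{4\lambda+2}{\beta^2}\Big),\qquad\kappa=\ln4-\beta.$$
The function $\chi$ is convex, and $0\le\chi'(t)\le\min(\Gamma,\sqrt t/\beta)$. In particular, $0\le Q\le\Gamma\cdot VI$.

The ratio $Q/VI$ measures the typical logarithm of the local distance. We will take $\lambda$ close to $\ln K$, so this ratio has a range of only about $\ln\ln K$. The next property says that a nearly straight triple of large depth uses up part of this range.

**Property 4 Halving.** *Every triple with branching at most $K$ satisfies*
$$Q(\mathcal S,\mathcal T)-Q(\mathcal S,\mathcal W)-Q(\mathcal W,\mathcal T)\ \ge\ \kappa\big[E(\mu-\beta)_+-Ke^{-\lambda}\sigma\big]-(2\Gamma+2)\delta-\frac2\beta\sqrt{2\delta\sigma}.$$

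### *4.3 Forcing depth*

Depth can be forced by distances alone. The first way tolerates large errors.

**Property 5 Expanding midpoints.** *Let $v,v^+$ be identically distributed random elements of a finite set, and let $v'$ be an independent copy of $v$. Assume that every real function $F$ satisfies*
$$E|F(v)-F(v')|\le2\,E|F(v)-F(v^+)|.\tag{7}$$
*Then, for any clusterings $\mathcal S,\mathcal T,\mathcal W_v$ and any $\tau\ge2$,*
$$E\,VI(\mathcal W_v,\mathcal W_{v'})\le2E(\mu-1)_++21\tau\,E\,VI(\mathcal W_v,\mathcal W_{v^+})+4e^{-\tau}E\sigma,$$
*where $\mu$ and $\sigma$ refer to $(\mathcal S,\mathcal W_v,\mathcal T)$.*

The second way needs small errors, but it uses only five clusterings and forces nearly the largest possible depth.

**Property 6 Three midpoints.** *For every $0<\eta\le1/20$ there are $\beta,\varepsilon_0\in(0,\eta]$ such that the following holds. Let $\varepsilon\le\varepsilon_0$ and $u>0$. Assume that for all distinct $a,b\in\{1,2,3\}$*
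$$VI(\mathcal S,\mathcal T),\quad VI(\mathcal W_a,\mathcal W_b),\quad 2VI(\mathcal S,\mathcal W_a),\quad 2VI(\mathcal W_a,\mathcal T)$$
*lie in $[u,(1+\varepsilon)u]$. Then the triple $(\mathcal S,\mathcal W_1,\mathcal T)$ satisfies, for every $\lambda>0$,*
$$E(\mu-\beta)_+\ge(\tfrac12-\eta)u,\qquad Q(\mathcal W_1,\mathcal T)\ge Q(\mathcal S,\mathcal W_1)-(9\varepsilon\Gamma+\eta)u.$$

## 5 Comparing VI with other criteria – small copies

The $n$-invariant Mirkin metric $\mathcal M_{inv}$ of [14] is the probability that two independently drawn points are together in exactly one of the two clusterings. It is an $\ell_1$ metric, and for such metrics the size of the data set is immaterial.

**Property 7 Small copies.** *Every $\ell_1$ metric on $m$ points is proportional to the VI among $m$ clusterings of at most $m^2$ weighted points. The same holds with $\mathcal M_{inv}$ in place of the VI.*

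Thus every table of Mirkin distances can be reproduced exactly, up to scale, on $m^2$ points. By Bourgain's theorem [2], every $m$-point metric embeds in $\ell_1$ with distortion $O(\ln m)$. Hence every table of VI distances has an $O(\ln m)$-copy on $m^2$ points. The question is what happens for smaller errors.

## 6 The impossibility results

All our examples are linear. Let $V$ be a finite-dimensional vector space over the field $\mathbb F_q$. The data points are the linear functionals on $V$, with equal weights. A subspace $U$ clusters them by their restriction to $U$. Then
$$VI(U,U')=\big(2\dim(U+U')-\dim U-\dim U'\big)\ln q.\tag{8}$$
We start from the pair $0\subset V$, insert midpoints, and repeat inside the halves.

**Theorem 8 Large errors.** *There are absolute constants $c,C>0$ with the following property. Let $\alpha\ge2$ and $\ln m\ge C\alpha^3\ln^2\alpha$. Then there is a set of at most $m$ clusterings, whose distances differ by a factor of at most $m$, such that every $\alpha$-copy with branching at most $K$ satisfies*
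$$K\ge\exp\big(m^{c/(\alpha\ln\alpha)^2}\big).$$

The error may grow with $m$. For $\alpha=(\ln m)^{\theta}$ with any fixed $0<\theta<1/3$, the bound still exceeds every quasi-polynomial function of $m$.

**Theorem 9 Small errors.** *For every $\gamma>0$ there is an $\varepsilon>0$ with the following property. For all large $m$ there is a set of at most $m$ clusterings of at most $2^m$ points such that every $(1+\varepsilon)$-copy with branching at most $K$ satisfies $K\ge\exp(m^{1-\gamma})$.*

For this example, even the logarithm of the size of the data set can hardly be reduced.

**Theorem 10 Vanishing errors.** *For all large $m$ there is a set of at most $m$ clusterings such that every $(1+1/m)$-copy with branching at most $K$ satisfies $K\ge\exp(\exp(m/200))$.*

In particular, no bound of the form $\exp(\mathrm{poly}(m/\varepsilon))$ holds for the size of $(1+\varepsilon)$-copies.

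## 7 Concluding remarks

A single value of the VI is insensitive to the size of the data set, but a table of such values is not. Its rough shape, with the scale removed, can certify that the number of clusters is exponential in a power of $m$. This separates the VI from the Mirkin metric. It does not affect the practice, advocated in [14], of averaging distances over data sets. It does show that no such average over small data sets exhibits all the geometry of a large one.

The normalizations of the VI by $\log n$ or $2\log K^*$ considered in [14] only change the scale, so the results apply to them. Theorem 8 also applies to $\max\{H(\mathcal A|\mathcal B),H(\mathcal B|\mathcal A)\}$, which is within a factor 2 of the VI.

We have not proved matching upper bounds. For constant $\alpha$ we know no explicit bound, in terms of $m$, on the size of the smallest $\alpha$-copy. The least error at which polynomial size always suffices lies between $(\ln m)^{1/3-o(1)}$ and $O(\ln m)$.

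## Proofs

**Proof of Property 1** Let $s,z,t$ range over the clusters of $\mathcal S,\mathcal W,\mathcal T$ that have a common point. By (1),
$$Ee^{-y}=\sum P(s\cap z\cap t)\frac{P(s\cap z)P(z\cap t)}{P(z)P(s\cap t)}\le\sum\frac{P(s\cap z)P(z\cap t)}{P(z)}\le1.$$
Hence the non-negative function $\varphi=e^{-y}-1+y$ has $E\varphi\le\delta$.

We have $|y|\le\varphi+\sqrt{2\varphi}$. For $y\le0$ this follows from $\varphi\ge y^2/2$. For $y\ge0$ it says that $(1-e^{-y})^2\le2\varphi$, which follows by comparing derivatives. Multiplying by $w$ and applying the Cauchy–Schwarz inequality gives (3).

For (4), note first that $(y-1)_+\le\varphi$. If $-y\ge\tau\ge2$, then $\varphi\ge e^{-y-1}$, and so $-y-\tau\le e^{-y-\tau-1}\le e^{-\tau}\varphi$. ∎

**Proof of Property 2** We have $\ell(\mathcal U,\mathcal A)=2i(\mathcal U\times\mathcal A)-i(\mathcal U)-i(\mathcal A)$ and
$$|i(\mathcal U\times\mathcal A)-i(\mathcal U\times\mathcal B)|\le i(\mathcal A|\mathcal U\times\mathcal B)+i(\mathcal B|\mathcal U\times\mathcal A).$$
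The right side has mean at most $VI(\mathcal A,\mathcal B)$, because conditioning reduces entropy. Likewise $E|i(\mathcal A)-i(\mathcal B)|\le VI(\mathcal A,\mathcal B)$. ∎

**Proof of Property 3** Fix a cluster of $\mathcal B$ and consider the parts into which $\mathcal A$ divides it. At most one part has $i(\mathcal A|\mathcal B)<t$. If it exists, its relative weight $p$ satisfies $1-p<t$. It contributes $p\ln(1/p)\le1-p$ to the entropy of the division, while the other parts contribute at least $(1-p)\ln(1/t)$. Thus the points with $i(\mathcal A|\mathcal B)<t$ account for at most a fraction $1/\ln(1/t)$ of $H(\mathcal A|\mathcal B)$. The same holds with $\mathcal A$ and $\mathcal B$ exchanged. Since $\ell<t$ implies that both of its terms are below $t$, (5) follows.

For (6), each of the at most $K$ parts with $i(\mathcal A|\mathcal B)>\lambda$ has relative weight below $e^{-\lambda}$. ∎

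**Proof of Property 4** Put $h=\ell(\mathcal S,\mathcal W)$ and $g=\ell(\mathcal W,\mathcal T)$. By convexity,
$$\chi(\ell(\mathcal S,\mathcal T))=\chi(h+g-2y)\ge\chi(h+g)-2|y|\,\chi'(h+g).$$
Apply (3) with $w=\chi'(h+g)$, for which $b=\Gamma$ and $Ew^2\le\sigma/\beta^2$. This gives
$$Q(\mathcal S,\mathcal T)\ge E\chi(h+g)-2\Gamma\delta-\frac2\beta\sqrt{2\delta\sigma}.\tag{9}$$

Let $\nu=\min(\mu,2\lambda+1)$. The expression $\chi(h+g)-\chi(h)-\chi(g)$ is non-decreasing in $h$ and in $g$, and both are at least $\nu$. It is therefore at least
$$\chi(2\nu)-2\chi(\nu)=2\int_0^\nu\ln\frac{\beta^2+2v}{\beta^2+v}\,dv.$$
The integrand is non-negative. It equals $\ln2-\ln\big(1+\beta^2/(\beta^2+2v)\big)$, which is at least $\ln2-\beta/2$ for $v\ge\beta$. Hence
$$\chi(h+g)-\chi(h)-\chi(g)\ge\kappa(\nu-\beta)_+=\kappa\big[(\mu-\beta)_+-(\mu-2\lambda-1)_+\big].\tag{10}$$

It remains to bound the last term. Put $i_1=i(\mathcal T|\mathcal S\times\mathcal W)$ and $i_2=i(\mathcal S|\mathcal W\times\mathcal T)$. By (1),
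$$\ell(\mathcal W,\mathcal S\times\mathcal T)=y+i_1+i_2.$$
So $\mu\le y+2\lambda$ wherever $i_1,i_2\le\lambda$. Since also $\mu\le h$ and $\mu\le g$,
$$(\mu-2\lambda-1)_+\le(y-1)_++h\,\mathbf 1(i_1>\lambda)+g\,\mathbf 1(i_2>\lambda).$$
Now $h$ is constant on the clusters of $\mathcal S\times\mathcal W$, and $g$ on those of $\mathcal W\times\mathcal T$. By (4) and (6), the right side has mean at most $\delta+Ke^{-\lambda}\sigma$. Combining this with (9), (10) and $\kappa\le2$ completes the proof. ∎

**Proof of Property 5** Write $\mathcal W=\mathcal W_v$, $\mathcal W'=\mathcal W_{v'}$ and $\Delta=E\,VI(\mathcal W_v,\mathcal W_{v^+})$. We split $\ell(\mathcal W,\mathcal W')$ at the level $\theta=2\tau+2$.

For the lower part, let $k_{\mathcal A}(x,x')=\mathbf 1(x'\in\mathcal A(x))/P(\mathcal A(x))$. Summing over $x'$ first, we find
$$d_0(\mathcal A,\mathcal B):=\tfrac12\|k_{\mathcal A}-k_{\mathcal B}\|_{L_1(P\times P)}=E\big[1-e^{-\max\{i(\mathcal A|\mathcal B),\,i(\mathcal B|\mathcal A)\}}\big].$$
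The maximum lies between $\ell/2$ and $\ell$, and $\min(t,1)\le2(1-e^{-t})$ for $t\ge0$. Therefore $d_0\le VI$ and $E\min(\ell,\theta)\le2\theta d_0$. Applying (7) to each entry of $k_{\mathcal W_v}$ gives
$$E\min(\ell(\mathcal W,\mathcal W'),\theta)\le4\theta\Delta.\tag{11}$$

For the upper part, let $\mathcal U$ range over $\mathcal S,\mathcal T,\mathcal S\times\mathcal T$, and let $y_{\mathcal U}$ be the local excess of $(\mathcal W,\mathcal U,\mathcal W')$. At each point we use the identity
$$\ell(\mathcal W,\mathcal W')=\ell(\mathcal U,\mathcal W)+\ell(\mathcal U,\mathcal W')-2y_{\mathcal U}$$
for the $\mathcal U$ that attains $\mu$. This gives
$$(\ell(\mathcal W,\mathcal W')-\theta)_+\le2(\mu-1)_++\sum_{\mathcal U}|\ell(\mathcal U,\mathcal W)-\ell(\mathcal U,\mathcal W')|+2\sum_{\mathcal U}(-y_{\mathcal U}-\tau)_+.$$
By (7) and Property 2, the first sum has mean at most $18\Delta$. By (4), the second sum has mean at most $e^{-\tau}\sum_{\mathcal U}E\,VI(\mathcal U,\mathcal W)$. This is at most $2e^{-\tau}E\sigma$, because
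$$VI(\mathcal S\times\mathcal T,\mathcal W)\le H(\mathcal S|\mathcal W)+H(\mathcal T|\mathcal W)+H(\mathcal W|\mathcal S)\le\sigma.$$
Add (11) and use $4\theta+18\le21\tau$. ∎

**Proof of Property 6** The triples $(\mathcal S,\mathcal W_a,\mathcal T)$, $(\mathcal W_a,\mathcal S,\mathcal W_b)$ and $(\mathcal W_a,\mathcal T,\mathcal W_b)$ have defect at most $\varepsilon u/2$. By (2), in each of them the conditional entropy of the middle given the two ends is at most $\varepsilon u/2$. Adding four such terms gives
$$VI(\mathcal S\times\mathcal T,\mathcal W_a\times\mathcal W_b)\le2\varepsilon u.$$
Since $(\mathcal W_a,\mathcal W_a\times\mathcal W_b,\mathcal W_b)$ is straight, the triple $(\mathcal W_a,\mathcal S\times\mathcal T,\mathcal W_b)$ has defect at most $2\varepsilon u$.

For $\mathcal U\in\{\mathcal S,\mathcal T,\mathcal S\times\mathcal T\}$ and $a<b$, let $y^{\mathcal U}_{ab}$ be the local excess of $(\mathcal W_a,\mathcal U,\mathcal W_b)$. Let $Y$ be the sum of the nine absolute values. The nine defects sum to at most $9\varepsilon u$. By (3) and the Cauchy–Schwarz inequality, if $0\le w\le w_{\max}$ and $Ew^2\le u/\beta^2$, then
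$$E[wY]\le(9\varepsilon w_{\max}+13\sqrt\varepsilon/\beta)\,u.\tag{12}$$

Solving the three equations that define the $y^{\mathcal U}_{ab}$ gives
$$\ell(\mathcal U,\mathcal W_1)=\tfrac12\big[\ell(\mathcal W_1,\mathcal W_2)+\ell(\mathcal W_1,\mathcal W_3)-\ell(\mathcal W_2,\mathcal W_3)\big]+y^{\mathcal U}_{12}+y^{\mathcal U}_{13}-y^{\mathcal U}_{23}.$$
The bracket does not depend on $\mathcal U$. So each $\ell(\mathcal U,\mathcal W_1)$ is within $Y$ of $h=\ell(\mathcal S,\mathcal W_1)$. Note that $u/2\le Eh\le u$.

Let $\beta<e^{-2}$ and take $w=\mathbf 1(h\ge\sqrt\beta)$. Then $Ew^2\le u/\sqrt\beta\le u/\beta^2$, and $(\mu-\beta)_+\ge w\,[(1-\sqrt\beta)h-Y]$. By (5) and (12),
$$E(\mu-\beta)_+\ge(1-\sqrt\beta)\Big(1-\frac2{\ln(1/\beta)}\Big)\frac u2-\Big(9\varepsilon+\frac{13\sqrt\varepsilon}\beta\Big)u.$$
Next, convexity gives $\chi(\ell(\mathcal W_1,\mathcal T))\ge\chi(h)-\chi'(h)Y$. By (12) with $w=\chi'(h)$,
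$$Q(\mathcal W_1,\mathcal T)\ge Q(\mathcal S,\mathcal W_1)-(9\varepsilon\Gamma+13\sqrt\varepsilon/\beta)u.$$
Both claims follow by choosing first $\beta$ and then $\varepsilon_0$ small enough. ∎

**Proof of Property 7** An $\ell_1$ metric is a non-negative combination $\sum_tc_td_t$ of cut metrics. By Carathéodory's theorem, $\binom m2$ terms suffice. For each cut create two points, each of weight $p_t$. The $j$-th clustering makes them one cluster if $j$ is on the first side of the cut, and two singletons otherwise. When the cut separates two indices, this pair of points contributes $2p_t\ln2$ to their VI and $2p_t^2$ to their Mirkin distance. Take $p_t$ proportional to $c_t$, respectively to $\sqrt{c_t}$. ∎

**Accounting by levels** The three theorems share the following setup. Let $d$ be the distance (8) divided by $VI(0,V)$. A *segment of level $j$* is a pair of subspaces $S\subset T$ with $d(S,T)=2^{-j}$. We begin with $(0,V)$. Each segment of level $j<L$ receives certain *midpoints* $W$, with $S\subset W\subset T$ and $d(S,W)=d(W,T)$. In a copy we denote the images by $\mathcal S,\mathcal W,\mathcal T$, and choose $\rho$ so that $\rho d\le VI\le\alpha\rho d$.

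**Lemma 11** *Suppose that each segment of level $j<L$ has a distribution on its midpoints, and that $(S,W)$ and $(W,T)$ are segments for every $W$ in its support. Consider an $\alpha$-copy with branching at most $K$. If every segment of level $j<L$ satisfies $E(\mu-\beta)_+\ge G\rho2^{-j}$, then*
$$(2\alpha-1)\Gamma\ge\kappa L\,(G-\alpha Ke^{-\lambda})-3\alpha\sqrt L/\beta.\tag{13}$$

**Proof** Generate a random segment $(S_j,T_j)$ of each level by repeatedly drawing a midpoint and keeping either half with probability $1/2$. Put
$$a_j=\frac{2^j}\rho E\,VI(\mathcal S_j,\mathcal T_j),\qquad Q_j=\frac{2^j}\rho E\,Q(\mathcal S_j,\mathcal T_j).$$
Then $1\le a_j\le\alpha$ and $0\le Q_j\le\alpha\Gamma$. In units of $\rho2^{-j}$, the triple drawn at level $j$ has mean length $a_{j+1}$ and mean defect $\delta_j=(a_{j+1}-a_j)/2\ge0$. Averaging Property 4, with Cauchy–Schwarz for its last term, gives
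$$Q_j-Q_{j+1}\ge\kappa(G-\alpha Ke^{-\lambda})-(2\Gamma+2)\delta_j-\frac2\beta\sqrt{2\alpha\delta_j}.$$
The defects telescope, so $\sum_j\delta_j\le(\alpha-1)/2$ and $\sum_j\sqrt{2\alpha\delta_j}\le\alpha\sqrt L$. Summing over $j<L$,
$$\alpha\Gamma\ge\kappa L(G-\alpha Ke^{-\lambda})-(\Gamma+1)(\alpha-1)-2\alpha\sqrt L/\beta,$$
which implies (13). ∎

**Proof of Theorem 8** Put $\tau=\ln(32\alpha)$ and $R=\lceil168\alpha\tau\rceil$. Let $q$ be a power of 2 with $4R\le q<8R$.

*The expander.* Consider the $N=q^{2R-1}$ Hankel matrices $M=(z_{a+b})_{0\le a,b<R}$ over $\mathbb F_q$. Let $M,M'$ be independent and uniform. Let $M^+$ be obtained from $M$ by adding $s\,t^k$ to each $z_k$, where $s,t\in\mathbb F_q$ are independent and uniform. Then $\operatorname{rank}(M^+-M)\le1$.

This step is a symmetric random walk on an abelian group. Its eigenvalue at the character indexed by $(c_k)\ne0$ is the probability that $\sum_kc_kt^k=0$. That is at most $(2R-2)/q\le1/2$. Hence every real function $F$ satisfies
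$$E(F(M)-F(M'))^2\le2E(F(M)-F(M^+))^2.$$
Applying this to the indicators of the sets $\{F>r\}$ and integrating over $r$ gives (7).

For a vector $\xi\ne0$, the map $M\mapsto M\xi$ is onto $\mathbb F_q^R$. Indeed, if $\xi_b$ is the last non-zero coordinate, then $(M\xi)_a$ equals $z_{a+b}\xi_b$ plus terms in earlier $z_k$. Thus $E|\ker M|\le2$. By Jensen's inequality $E\dim\ker M\le1/2$, and so $E\operatorname{rank}(M-M')\ge R/2$.

*The clusterings.* Let $L=\lfloor\ln m/(2R\ln8R)\rfloor$ and $\dim V=R2^L$. For a segment $(S,T)$ of level $j<L$, identify $T/S$ with the direct sum of $2^{L-j-1}$ copies of $\mathbb F_q^R\oplus\mathbb F_q^R$. Let $W_M$ be the preimage in $T$ of the sum of the graphs of $M$, one in each copy. It is a midpoint, and by (8)
$$d(W_M,W_{M'})=2^{-j}\operatorname{rank}(M-M')/R.$$
Both halves of every midpoint become segments of the next level.

The number of subspaces obtained is at most $2+N\sum_{j<L}(2N)^j\le(2N)^L\le m$. Their distances differ by a factor of at most $R2^L\le m$.

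*The bound.* Take an $\alpha$-copy with branching at most $K$. Apply Property 5 to a segment of level $j<L$ with a uniform midpoint. In units of $\rho2^{-j}$ it gives
$$\tfrac12\le2E(\mu-1)_++\frac{21\tau\alpha}R+4e^{-\tau}\alpha\le2E(\mu-1)_++\tfrac14.$$
So Lemma 11 applies with $\beta=1$ and $G=1/8$. Take $\lambda=\ln(16\alpha K)$. Since $\kappa>1/3$, (13) yields
$$2\alpha\Gamma\ge L/48-3\alpha\sqrt L.$$
We have $R\ln8R=O(\alpha\ln^2\alpha)$, so for large $C$ the assumption on $m$ gives $L\ge(300\alpha)^2$. Therefore $\Gamma\ge L/(200\alpha)$.

Put $X=e^{L/(400\alpha)}\ge e^{225\alpha}$. Then $4\ln(16\alpha K)+3=e^\Gamma\ge X^2$, which implies $\ln K\ge X$. Finally, $L/(400\alpha)\ge c\ln m/(\alpha\ln\alpha)^2$ for an absolute constant $c>0$. ∎

**Proof of Theorem 9** Let $q=2$, $L=\lfloor\log_2(m/3)\rfloor$ and $\dim V=2^L$. For a segment $(S,T)$ of level $j<L$, write $T/S=Z\oplus Z$. Let $W_1,W_2,W_3$ be the preimages of $Z\oplus0$, of $0\oplus Z$ and of the diagonal. They are midpoints at mutual distance $2^{-j}$. Only $(S,W_1)$ and $(W_1,T)$ become segments. This gives at most $3\cdot2^L\le m$ clusterings of $2^{2^L}\le2^m$ points.

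Fix $0<\eta\le1/20$, and take $\beta$ and $\varepsilon=\varepsilon_0$ from Property 6. In a $(1+\varepsilon)$-copy, that property applies to each segment with $u=\rho2^{-j}$. Use Lemma 11 with the midpoint $W_1$, with $G=1/2-\eta$ and with $\lambda=\ln(K/\eta)$. It gives
$$(1+2\eta)\Gamma\ge(\ln4-\eta)(\tfrac12-3\eta)L-6\sqrt L/\beta.$$
If $\eta$ is small in terms of $\gamma$ and $L$ is large, then $\Gamma\ge(1-\gamma/2)L\ln2$. Now $e^\Gamma=1+(4\ln(K/\eta)+2)/\beta^2$ and $2^L\ge m/6$. Hence $\ln K\ge m^{1-\gamma}$ for large $m$. ∎

**Proof of Theorem 10** Use the preceding construction with $L=\lfloor(m-2)/3\rfloor$, but let only $(S,W_1)$ become a segment. There is one segment $(S_j,T_j)$ of each level, and there are at most $3L+2\le m$ clusterings.

Put $\eta=1/20$, $\varepsilon=1/m$ and $\lambda=\ln(K/\eta)$. Take $\beta$ from Property 6, which applies for large $m$. Let $Q_j=2^j\rho^{-1}Q(\mathcal S_j,\mathcal T_j)$, so that $0\le Q_j\le2\Gamma$.

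In units of $\rho2^{-j}$, the triple $(\mathcal S_j,\mathcal W_1,\mathcal T_j)$ has $\sigma\le2$ and $\delta\le\varepsilon/2$. Property 4, both parts of Property 6 and $\kappa\ge1$ give, for large $m$,
$$Q_j-Q_{j+1}\ge\tfrac12-4\eta-10\varepsilon\Gamma-\varepsilon-\frac2\beta\sqrt{2\varepsilon}\ \ge\ \tfrac14-10\varepsilon\Gamma.$$
Summing over $j<L$ and using $\varepsilon L\le1$, we obtain $12\Gamma\ge L/4$. Since $\beta$ and $\eta$ are absolute constants, $e^\Gamma=O(1+\ln K)$. Therefore $\ln K\ge e^{m/200}$ for large $m$. ∎
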